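# Exact Convergence Rates for Adam with Preconditioner-Space Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bit Adam saves memory by rounding its second moment, but a value rounded to zero can produce a step of order $1/\epsilon$. Li et al. (2026) proved that stochastic rounding in preconditioner space (**Update-SR**) controls the mean preconditioner for one step, and left convergence open. We determine the worst-case convergence rate, up to logarithms, for stochastic rounding in every power $p>0$ of the preconditioner when $\epsilon$ is polynomially small. Update-SR is the case $p=1$. With bounded gradients, the mean squared gradient norm after $T$ steps is $\tilde\Theta(T^{-\min\{p,1\}/2})$. Update-SR therefore attains the full-precision rate, even with a **one-bit** codebook, while state-space rounding fails for every constant learning rate. With bounded variance and $p\ge1$, the mean gradient norm is $\tilde\Theta(T^{-\min\{p,3/2\}/6})$. Here Update-SR attains only $T^{-1/6}$, and $p=3/2$ restores $T^{-1/4}$ with no extra storage. The bounded-gradient guarantee for Update-SR also holds with a stochastically rounded first moment.

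## 1 Introduction

Adam (Kingma and Ba, 2015) and AdamW (Loshchilov and Hutter, 2019) keep two moments per parameter. Block quantization compresses these to eight or four bits (Dettmers et al., 2022; Li, Chen and Zhu, 2023). At four bits, many second moments lie between zero and the first positive level, so the choice between these two values matters.

Li et al. (2026, Proposition 1) analyze one such choice. They show that Update-SR does not raise the mean of the next preconditioner. When the next gradient is $O(\epsilon)$, they also show that this mean stays bounded exactly when zero is written with probability $O(\epsilon)$. These facts do not give convergence. In the same regime, the mean *square* of the preconditioner under Update-SR is $\Theta(1/\epsilon)$, and the usual descent argument pays for squared steps. Rounding also recurs at every step and changes all later gradients.

Our starting point is that all writes share one logarithmic budget. After a deterministic discount, the $p$-th power of the preconditioner is a positive supermartingale, even for adaptively generated gradients. Every rounding fluctuation lowers its expected logarithm. For $\beta_2=1-1/T$, this logarithm can fall by only $O(\log(T/\epsilon))$, whatever the codebook. The exponent $p$ then controls the tail of the few large steps.

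This leads to three results.

- First, we extend the one-step comparison to every horizon and prove convergence on smooth nonconvex objectives. The bounds are independent of the second-moment codebook and block size, and polylogarithmic in $1/\epsilon$.
- Second, we prove matching lower bounds. The full-precision rate requires exactly $p\ge1$ with bounded gradients and exactly $p\ge3/2$ with bounded variance.
- Third, we quantize both moments. With bounded gradients, a ternary first moment and a binary second moment retain the full-precision rate.

## 2 Preliminaries

### 2.1 Terminology and Notation

Let $f:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient, with $f(w_0)-\inf f\le\Delta$. Write $\nabla_t=\nabla f(w_{t-1})$. The oracle returns $g_t=\nabla_t+\xi_t$, where $\xi_t$ has conditional mean zero. We consider two assumptions, each imposed at every query point:

- **(BG)** Bounded gradients: $\|g_t\|_\infty\le G$.
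- **(BV)** Bounded variance: $\mathbb E[\|\xi_t\|^2\mid\text{past}]\le\sigma^2$.

Tildes denote working moments and bars denote stored moments. Starting from $\bar m_0=\bar v_0=0$, the elementwise updates are

$$
\tilde m_t=\beta_1\bar m_{t-1}+(1-\beta_1)g_t,\qquad
\tilde v_t=\beta_2\bar v_{t-1}+(1-\beta_2)g_t^2,
$$

$$
w_t=(1-\eta\lambda)w_{t-1}-\eta u_t,\qquad
u_t=\frac{h_t(\tilde v_t)\,\tilde m_t}{1-\beta_1^t},\qquad
h_t(v)=\frac1{\sqrt{v/(1-\beta_2^t)}+\epsilon}.
$$

We assume $0\le\beta_1<1$, $\max\{\beta_1,1/2\}\le\beta_2<1$ and $\epsilon>0$. Unless stated otherwise, $\lambda=0$ and $\bar m_t=\tilde m_t$. The effective memory is $N=(1-\beta_2^T)/(1-\beta_2)\le T$. If $\beta_2=1-1/T$, then $N\ge T/2$.

Coordinates are divided into blocks of size at most $B$. The normalized codebook is any finite set $\mathcal T$ with $\{0,1\}\subseteq\mathcal T\subset[0,1]$, and $\tau$ is its smallest positive element. The scale $s_t$ is the largest $\tilde v_t$ in the block. A *rounding rule* keeps values in $s_t\mathcal T$ and sends any other value to one of its two neighbors. It uses fresh randomness, with probabilities determined by $t$, the working second moments and the hyperparameters. State-RTN and State-SR denote nearest and unbiased stochastic rounding of $v$ itself.

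Let $\mathcal F_t$ and $\bar{\mathcal F}_t$ be the histories just before and just after the write at step $t$. Thus $w_t$ is $\mathcal F_t$-measurable. Define

$$
H_t=h_t(\tilde v_t),\qquad \bar H_t=h_t(\bar v_t),\qquad R_t=\bar H_t/H_t .
$$

The notation $\tilde O,\tilde\Theta$ hides powers of $\log(T/\epsilon)$.

### 2.2 Related Work

**Rounding of optimizer states.** Li, Chen and Zhu (2023) identified the failure caused by storing zero, and Xu et al. (2025) use stochastic rounding in a logarithmic coordinate. Update-SR and the framework of general rounding coordinates are due to Li et al. (2026). Their theory covers one write and a scalar quadratic without momentum. Kyo (2026) gives a division-free implementation. Topollai and Choromanska (2026) and Zhan et al. (2026) analyze stalling and error accumulation in quantized moving averages.

**Convergence under quantization.** The closest guarantee is due to Tang, Li and Zou (2025). Under (BG), they obtain the full-precision rate when the relative errors of the first and second moments are $O(1/T)$ and $O(1/T^2)$. This takes order $\log T$ bits and excludes rounding a positive value to zero. Our results allow a fixed number of bits and unbounded relative error. Their analysis also covers quantized weights and gradients, which we do not treat.

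**Full-precision analyses.** Défossez et al. (2022) obtain a mean squared gradient norm of $\tilde O(d/\sqrt T)$ under (BG). Wang et al. (2023) and Hong and Lin (2024) treat unbounded gradients. We borrow predictable proxy preconditioners and logarithmic telescoping from Ward, Wu and Bottou (2019) and Défossez et al. (2022). Stopping-time analyses of Adam appear in Li, Rakhlin and Jadbabaie (2023), and counterexamples with rare gradients go back to Reddi, Kale and Kumar (2018). Our two auxiliary lower-bound instances follow the standard small-step and large-step dichotomy for SGD (see Drori and Shamir, 2020).

## 3 Second-Moment Quantization

We first isolate two properties of a rounding rule. One gives convergence, and the other limits its speed. All proofs for this section are in Appendix A.

### 3.1 Power-SR: Rounding in a Power of the Preconditioner

For $p>0$, *Power-$p$ SR* sends a value $v$ between adjacent levels $a<b$ to $a$ with probability

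$$
\frac{h_t(v)^p-h_t(b)^p}{h_t(a)^p-h_t(b)^p}.
$$

Consider the following conditions on each coordinate, where $c_0>0$ is a constant:

$$
\mathbb E[R_t^p\mid\mathcal F_t]\le1, \tag{$\mathrm C_p$}
$$

$$
\mathbb P(\bar v_t=0\mid\mathcal F_t)\ge c_0(\epsilon H_t)^p
\quad\text{whenever }0<\tilde v_t\le\tau s_t/4. \tag{$\mathrm Z_p$}
$$

By Jensen's inequality, $(\mathrm C_p)$ implies $(\mathrm C_q)$ for $0<q\le p$. State-RTN and State-SR satisfy $(\mathrm Z_0)$ with $c_0=3/4$.

**Proposition 1 (Preconditioner bias at every horizon).** *Let $p>0$.*

(a) (Power-SR) *Power-$p$ SR satisfies $(\mathrm C_p)$, and it satisfies $(\mathrm Z_p)$ with $c_0=\min\{p,1\}/2$.*

(b) (Repeated writes) *Fix $\tilde v_t$ and arbitrary gradients $g_{t+1},\dots,g_{t+n}$. Let $v_{t+n}$ result from the unquantized recurrence. Let $\mathbb E_p$ refer to any rule satisfying $(\mathrm C_p)$, and $\mathbb E_{\rm S}$ to State-SR. Then*

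$$
\mathbb E_p[H_{t+n}^p]\le h_{t+n}(v_{t+n})^p\le\mathbb E_{\rm S}[H_{t+n}^p].
$$

The case $n=p=1$ is the comparison of Update-SR and State-SR in Li et al. (2026, Proposition 1(a)).

### 3.2 Convergence for Every Codebook

We now let the gradients respond to the rounding. Under (BG), assume $\epsilon\le G$ and put

$$
\ell=1+\log(1+G/\epsilon)+\log N+T\log(1/\beta_2).
$$

**Theorem 2 (Upper bounds).**

(a) (Bounded gradients, $p\ge1$) *Assume (BG), $(\mathrm C_1)$ and $0\le\eta\lambda\le1$. With $\chi=1$ and $C$ depending only on $\beta_1$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|^2\le C\left[\frac{G\Delta}{\eta T}
+\chi d\Big(GL\eta+\frac{G^2}{\sqrt N}\Big)\frac{N\ell}{T}
+G^2\lambda\big(\|w_0\|_1+d\eta\sqrt{TN\ell}\big)\right]. \tag{1}
$$

(b) (Bounded gradients, $p<1$) *Assume (BG) and $(\mathrm C_p)$ with $0<p<1$. For $\eta=T^{-1/2}$ and $\beta_2=1-1/T$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|^2\le C\ell\,T^{-p/2}.
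$$

(c) (Bounded variance) *Assume (BV), $\epsilon\le1$ and $(\mathrm C_p)$ with $1\le p\le3/2$. For $\eta=T^{p/3-1}$ and $\beta_2=1-1/T$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|\le C\log^2(eT/\epsilon)\,T^{-p/6}.
$$

*In (b) and (c), $C$ depends only on $p,\beta_1,d,L,\Delta$ and on $G$ or $\sigma$.*

For $\eta=T^{-1/2}$, $\beta_2=1-1/T$ and $\lambda=0$, the bound (1) is $O(d\log(T/\epsilon)/\sqrt T)$. This is the full-precision rate of Défossez et al. (2022), and it holds for Update-SR even with $\mathcal T=\{0,1\}$.

### 3.3 Matching Lower Bounds

A zero write erases the denominator while the momentum survives. If the next gradient vanishes, the iterate can travel so far that it cannot return within $T$ steps. The next theorem shows that this event accounts for every loss in the exponents of Theorem 2.

**Theorem 3 (Lower bounds).** *Fix $\beta_1\in(0,1)$, a codebook, and a rule satisfying $(\mathrm Z_p)$ with $p\ge0$. Take one block with $d=2$, and $L=\Delta=G=\sigma=1$. There are $c,T_0>0$, depending only on $p,\beta_1,\tau,c_0$, such that the following hold for all $T\ge T_0$, $\epsilon\le T^{-2}$, $\eta>0$ and admissible $\beta_2$.*

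(a) (Bounded gradients) *Some convex (BG) instance has*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|^2\ge c\,T^{-\min\{p,1\}/2}.
$$

(b) (Bounded variance) *Some convex (BV) instance has*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|\ge c\,T^{-\min\{p,3/2\}/6}.
$$

*If $p<1$ and $\epsilon\le T^{-1-1/(1-p)}$, the right side can be replaced by $c$.*

Table 1 combines the two theorems.

**Table 1.** Worst-case error after optimal tuning of $\eta$ and $\beta_2$, in the setting of Theorem 3. Here $\epsilon=T^{-k}$ for fixed $k\ge2$. The entry marked † requires $k\ge1+1/(1-p)$.

| Rule | (BG): mean of $\lVert\nabla f\rVert^2$ | (BV): mean of $\lVert\nabla f\rVert$ |
|---|---|---|
| State-RTN, State-SR | $\Omega(1)$ | $\Omega(1)$ |
| Power-$p$ SR, $0<p<1$ | $\tilde\Theta(T^{-p/2})$ | $\Omega(1)$ † |
| Update-SR ($p=1$) | $\tilde\Theta(T^{-1/2})$ | $\tilde\Theta(T^{-1/6})$ |
| Power-$p$ SR, $1<p<3/2$ | $\tilde\Theta(T^{-1/2})$ | $\tilde\Theta(T^{-p/6})$ |
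| Power-$p$ SR, $p\ge3/2$ | $\tilde\Theta(T^{-1/2})$ | $\tilde\Theta(T^{-1/4})$ |

**The zero-rounding criterion.** At a fixed point of the zero-adjacent cell, Power-$p$ SR writes zero with probability $\Theta(\epsilon^p)$. Within this family, the $O(\epsilon)$ criterion of Li et al. (2026) is thus necessary and sufficient for the optimal rate under (BG). Under (BV), the optimal rate needs $O(\epsilon^{3/2})$.

**The role of rare events.** The slower (BV) rate of Update-SR concerns expectations. With $\eta=T^{-1/2}$ and $\beta_2=1-1/T$, its average gradient norm is still $\tilde O(T^{-1/4})$ with probability $0.99$ (Appendix A.4).

## 4 First-Moment Quantization

Now store the first moment in a codebook $\mathcal T_m$ with $\{-1,0,1\}\subseteq\mathcal T_m\subset[-1,1]$, such as NF4. Use the same blocks, absolute-maximum scaling, and unbiased stochastic rounding between adjacent levels. The writes of the two moments are independent given $\mathcal F_t$.

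A small momentum can now be rounded up to a constant fraction of the block scale while its second moment is stored as zero. The same logarithmic budget controls these events. The proof is in Appendix B.

**Theorem 4 (Both moments quantized).** *Under the hypotheses of Theorem 2(a), with this first-moment storage, (1) holds with $\chi=B/\tau$.*

In particular, three bits per parameter and two scales per block suffice for the rate $\tilde O(T^{-1/2})$.

## 5 Conclusion

The rounding exponent determines the worst-case convergence exponent of Adam with a block-quantized second moment, whatever the number of levels. Update-SR lies exactly at the threshold for bounded gradients. For bounded variance, Power-$3/2$ SR is polynomially faster in expectation and changes only the rounding probabilities.

**Limitations and future work.** We assume exact arithmetic outside the writes and omit the numerical guard on the block scale. The lower bounds concern constant learning rates, positive momentum and polynomially small $\epsilon$. Weight decay is treated only as a perturbation. The ZIP-SR recipe of Li et al. (2026) mostly rounds the first moment to nearest, which Theorem 4 does not cover. Worst-case rates do not measure how much coordinatewise adaptivity a coarse codebook retains, and we report no experiments.

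## Appendix A. Omitted Proofs in Section 3

Formulas refer to one coordinate unless they involve a norm, an inner product or a coordinate index. Time sums end at $T$, and constants may change between lines.

### A.1 The Logarithmic Budget

Put

$$
\theta_t=\frac{1-\beta_2}{1-\beta_2^t}\ge\frac1N,\qquad
x_t=\sqrt{\frac{\tilde v_t}{1-\beta_2^t}},\qquad
\bar x_t=\sqrt{\frac{\bar v_t}{1-\beta_2^t}},
$$

and let $X_t$ be the block maximum of $x_t$. Set $\kappa_1=1$ and $\kappa_t=\sqrt{1-\theta_t}\ge1/2$ for $t\ge2$. Let $\Gamma_t=\kappa_1\cdots\kappa_t=(\beta_2^{t-1}\theta_t)^{1/2}$. At time zero, set $\Gamma_0=1$, $\bar x_0=X_0=0$ and $\bar H_0=1/\epsilon$. The recurrence becomes

$$
x_t^2=\kappa_t^2\bar x_{t-1}^2+\theta_tg_t^2 .
$$

The block maximum is stored exactly, and no stored value exceeds it. Hence $X_t\ge\kappa_tX_{t-1}$, and $X_t^2$ is at most a deterministic convex combination of $\|g_1\|_\infty^2,\dots,\|g_t\|_\infty^2$. Consequently

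$$
\Lambda_t:=\log\frac{X_t+\epsilon}{\epsilon\Gamma_t}\ \text{ is nondecreasing},\qquad
\epsilon\Gamma_tH_t,\ \epsilon\Gamma_t\bar H_t\in[e^{-\Lambda_T},1]. \tag{2}
$$

Under (BG), $\Lambda_T\le\ell$.

Let $\gamma=((1+\beta_1)/2)^{1/4}<1$. For $1\le k\le t$, we have $\theta_k/\theta_t\le t/k$. Together with $\beta_2\ge\beta_1$, this gives

$$
c_{k,t}:=\beta_1^{t-k}\frac{\Gamma_k}{\Gamma_t}=\prod_{l=k+1}^t\frac{\beta_1}{\kappa_l}
\le\beta_1^{(t-k)/2}\sqrt{t-k+1}\le C\gamma^{2(t-k)}. \tag{3}
$$

Define

$$
a_t=|g_t|H_t,\quad y_t=|\tilde m_t|H_t,\quad \bar y_t=|\bar m_t|\bar H_t,\quad
\delta_t=1-\frac{\kappa_tH_t}{\bar H_{t-1}},\quad
\rho_{k,t}=\frac{\Gamma_tH_t}{\Gamma_kH_k}.
$$

We have $1\ge\delta_t\ge(x_t-\kappa_t\bar x_{t-1})H_t\ge0$ and $\theta_tg_t^2=(x_t-\kappa_t\bar x_{t-1})(x_t+\kappa_t\bar x_{t-1})$. Therefore

$$
a_t\le\sqrt N,\qquad \theta_ta_t^2\le2\delta_t,\qquad
y_t\le\frac{\beta_1}{\kappa_t}\bar y_{t-1}+a_t,\qquad
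\rho_{k,t}\le R_k\cdots R_{t-1}. \tag{4}
$$

**Lemma 5 (Budget).** *Assume $(\mathrm C_p)$ for some $p>0$, and $\mathbb E\Lambda_T<\infty$. Then $r_t:=\mathbb E[-\log R_t\mid\mathcal F_t]\ge0$. Every $(\bar{\mathcal F}_t)$-stopping time $0\le\nu\le T$ satisfies*

$$
\mathbb E\sum_{t>\nu}(\delta_t+r_t)\le\mathbb E[\Lambda_T\mathbf 1_{\nu<T}].
$$

**Proof.** Jensen's inequality gives $r_t\ge0$. Since $\Gamma_t\bar H_t=(1-\delta_t)R_t\,\Gamma_{t-1}\bar H_{t-1}$, (2) yields

$$
\sum_{t>\nu}(\delta_t-\log R_t)\le\log\frac{\Gamma_\nu\bar H_\nu}{\Gamma_T\bar H_T}\le\Lambda_T\mathbf 1_{\nu<T}.
$$

Take expectations, using $\{t>\nu\}\in\mathcal F_t$ and $|\log R_t|\le\Lambda_T$. ∎

For $0<p\le2$, let $\omega_p(x)=\min\{x^2,N^{1-p/2}x^p\}$ on $[0,\infty)$. This function is increasing, with $\omega_p(cx)\le\max\{c^2,c^p\}\omega_p(x)$ and $\omega_p(x+x')\le4\omega_p(x)+4\omega_p(x')$. Moreover,

$$
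\omega_q(x)\le K^{q-p}\omega_p(x)\qquad\text{if }p\le q\le2,\ K\ge1,\ x\le K\sqrt N. \tag{5}
$$

Define $\bar z_0=0$, $z_t=\gamma\bar z_{t-1}+a_t$ and $\bar z_t=R_tz_t$. Also write $\psi(x)=x-1-\log x\ge0$.

**Lemma 6 (Step sizes).** *Under the hypotheses of Lemma 5, with $p\le2$ and an exact first moment, we have $y_t\le Cz_t$, $\bar y_t\le C\bar z_t$ and*

$$
\mathbb E\sum_t\big[\omega_p(z_t)+\omega_p(\bar z_t)\big]\le CN\,\mathbb E\Lambda_T ,
$$

*where $C$ depends only on $p$ and $\beta_1$.*

**Proof.** We have $y_t\le\sum_{k\le t}c_{k,t}\rho_{k,t}a_k$ and $z_t=\sum_{k\le t}\gamma^{t-k}a_kR_k\cdots R_{t-1}$. The first two claims follow from (3) and (4).

Let $\Pi_{k,t}=R_k\cdots R_t$. Then $\bar z_t\le C\max_{k\le t}\gamma^{(t-k)/2}a_k\Pi_{k,t}$, so

$$
\omega_p(\bar z_t)\le C\sum_{k\le t}\gamma^{p(t-k)/2}\,\omega_p(a_k\Pi_{k,t}).
$$

The ratio $\psi(x)/x$ is positive and increasing for $x>1$. By (4),

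$$
\omega_p(a_k\Pi_{k,t})\le4a_k^2+N\Pi_{k,t}^p\mathbf 1_{\Pi_{k,t}>2}\le8N\delta_k+CN\psi(\Pi_{k,t}^p).
$$

Iterating $(\mathrm C_p)$ gives $\mathbb E\Pi_{k,t}^p\le1$. Hence $\mathbb E\psi(\Pi_{k,t}^p)\le p\sum_{l=k}^t\mathbb Er_l$. At a fixed lag $j=t-k$, Lemma 5 now gives

$$
\sum_t\mathbb E\,\omega_p(a_{t-j}\Pi_{t-j,t})\le C(j+1)N\,\mathbb E\Lambda_T .
$$

Summing against $\gamma^{pj/2}$ proves the bound for $\bar z_t$. For $z_t$, use $\omega_p(z_t)\le4\omega_p(\bar z_{t-1})+8N\delta_t$. ∎

### A.2 Preconditioner Bias

**Proof of Proposition 1.** **(a)** Condition $(\mathrm C_p)$ holds with equality by construction. In the zero-adjacent cell, put

$$
u=\frac{x_t+\epsilon}{\sqrt\tau X_t+\epsilon},\qquad u_0=\frac{\epsilon}{\sqrt\tau X_t+\epsilon}.
$$

Then

$$
\mathbb P(\bar v_t=0\mid\mathcal F_t)=(\epsilon H_t)^p\,\frac{1-u^p}{1-u_0^p},\qquad
\frac{1-u}{1-u_0}=1-\frac{x_t}{\sqrt\tau X_t}. \tag{6}
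$$

The first fraction is at least $\min\{p,1\}$ times the second. For $p\ge1$, this follows from concavity of $1-u^p$. For $p<1$, use $1-u^p\ge p(1-u)$ and $1-u_0^p\le1-u_0$. The second fraction is at least $1/2$ when $\tilde v_t\le\tau s_t/4$.

**(b)** One step sends $\bar x$ to $x=\sqrt{\kappa^2\bar x^2+c}$, with fixed $\kappa\le1$ and $c\ge0$. Let $\Phi$ be the induced map $(\bar x+\epsilon)^{-p}\mapsto(x+\epsilon)^{-p}$. Writing $x'=dx/d\bar x$, we have

$$
\Phi'=x'\Big(\frac{\bar x+\epsilon}{x+\epsilon}\Big)^{p+1}\qquad(\bar x>0).
$$

The factor $x'\in[0,1]$ is nondecreasing in $\bar x$. So is the fraction, because $x+\epsilon-(\bar x+\epsilon)x'=c/x+\epsilon(1-x')\ge0$. The argument of $\Phi$ decreases in $\bar x$, so $\Phi$ is increasing and concave. As in the one-step argument of Li et al. (2026), Jensen's inequality applies:

$$
\mathbb E_pH_{k+1}^p\le\Phi(\mathbb E_p\bar H_k^p)\le\Phi(\mathbb E_pH_k^p).
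$$

Induction gives the left inequality. The right one follows from $\mathbb E_{\rm S}\tilde v_{t+n}=v_{t+n}$ and convexity of $h_{t+n}^p$. ∎

### A.3 Bounded Gradients

**Proof of Theorem 2(a).** The argument covers both exact first moments and those of Section 4, provided that each coordinate satisfies

$$
\mathbb E\sum_t\big[\omega_1(y_t)+\omega_1(\bar y_t)\big]\le C\chi N\ell. \tag{7}
$$

For exact first moments, Lemma 6 gives (7) with $\chi=1$.

*Smoothness.* Let $\Omega(z)=\sum_i\min\{Lz_i^2,2G|z_i|\}$. Move first along the coordinates where the quadratic term is smaller, using smoothness. Then move along the others, using $\|\nabla f\|_\infty\le G$. This gives

$$
|f(w+z)-f(w)-\langle\nabla f(w),z\rangle|\le\Omega(z).
$$

Adding the reversed inequality gives $|\langle\nabla f(w+z)-\nabla f(w),z\rangle|\le2\Omega(z)$. Also, $\Omega(z+z')\le4\Omega(z)+4\Omega(z')$. Put

$$
q_t=\langle\nabla_t,H_t\tilde m_t\rangle,\qquad
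e_t=\Big(L\eta+\frac G{\sqrt N}\Big)\sum_i\omega_1(y_{t,i})+G\lambda\|w_{t-1}\|_1 .
$$

Then $\Omega(w_t-w_{t-1})\le C\eta e_t$, and therefore

$$
f(w_t)-f(w_{t-1})\le-\frac{\eta q_t}{1-\beta_1^t}+C\eta e_t,\qquad
|\langle\nabla_{t+1}-\nabla_t,H_t\tilde m_t\rangle|\le Ce_t. \tag{8}
$$

*The new gradient.* The proxy $P=(\kappa_t/\bar H_{t-1}+G/\sqrt N)^{-1}$ is $\bar{\mathcal F}_{t-1}$-measurable and lies in $[1/(3G),\sqrt N/G]$. It satisfies $H_t=P(1-\delta_t+GH_t/\sqrt N)$. By Young's inequality and (4),

$$
\nabla_tg_tH_t\ge P\nabla_tg_t-PG|\nabla_t|\Big(\delta_t+\frac{a_t}{\sqrt N}\Big)
\ge P\nabla_tg_t-\tfrac12P\nabla_t^2-3G\sqrt N\delta_t .
$$

Thus

$$
\mathbb E[\nabla_tg_tH_t\mid\bar{\mathcal F}_{t-1}]\ge\frac{\nabla_t^2}{6G}-3G\sqrt N\,\mathbb E[\delta_t\mid\bar{\mathcal F}_{t-1}]. \tag{9}
$$

*The stored momentum.* We have $\kappa_{t+1}H_{t+1}\bar m_t=(1-\delta_{t+1})R_tH_t\bar m_t$. The gradient $\nabla_{t+1}$ is $\mathcal F_t$-measurable. Also $\mathbb E[R_t\bar m_t\mid\mathcal F_t]=(1-\phi_t)\tilde m_t$, where

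$$
0\le\phi_t:=1-\mathbb E[R_t\mid\mathcal F_t]\le\min\{1,r_t\}.
$$

It follows that

$$
\big|\mathbb E[\nabla_{t+1}(\kappa_{t+1}H_{t+1}\bar m_t-H_t\tilde m_t)]\big|
\le G\,\mathbb E[\bar y_t\delta_{t+1}+y_t\phi_t]. \tag{10}
$$

For $y\ge0$ and $\phi\in[0,1]$,

$$
y\phi\le\sqrt N\phi+\omega_1(y)/\sqrt N. \tag{11}
$$

By Lemma 5 and (7), the right side of (10) sums over $t$ to at most $CG\chi\sqrt N\ell$.

*Summation.* Combining (8)–(10), with $q_0=0$, gives

$$
\mathbb Eq_t\ge\frac{\beta_1}{\kappa_t}\mathbb Eq_{t-1}+\frac{1-\beta_1}{6G}\mathbb E\|\nabla_t\|^2-E_t ,
$$

where $E_t\ge0$ and

$$
\sum_t(E_t+\mathbb Ee_t)\le C\chi d\Big(L\eta+\frac G{\sqrt N}\Big)N\ell+CG\lambda\sum_t\mathbb E\|w_{t-1}\|_1 .
$$

Unrolling and discarding nonnegative terms yields

$$
\mathbb Eq_t\ge\frac{1-\beta_1}{6G}\mathbb E\|\nabla_t\|^2-\sum_{k\le t}c_{k,t}E_k .
$$

Summing the first inequality of (8) and using (3), we obtain

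$$
\sum_t\mathbb E\|\nabla_t\|^2\le CG\Big[\frac\Delta\eta+\sum_t(E_t+\mathbb Ee_t)\Big].
$$

Finally, first-moment rounding never crosses zero, so $\mathbb E[|\bar m_t|\mid\mathcal F_t]=|\tilde m_t|$ and $\mathbb E\bar y_t\le\mathbb Ey_t$. By (3), (4) and Lemma 5, $\sum_t\mathbb Ey_t\le C\sum_t\mathbb Ea_t\le C\sqrt{TN\ell}$. Hence $\mathbb E\|w_t\|_1\le\|w_0\|_1+Cd\eta\sqrt{TN\ell}$, which proves (1). ∎

**Proof of Theorem 2(b).** Let $\nu$ be the first time that $\|\bar z_t\|_\infty>N$, capped at $T$. The indicator $I_t=\mathbf 1_{t\le\nu}$ is $\bar{\mathcal F}_{t-1}$-measurable. For $t\le\nu$, we have $\bar z_{t-1}\le N$ and $z_t\le2N$. With $\chi=N^{(1-p)/2}$, Lemma 6 and (5) give

$$
\mathbb P(\nu<T)\le C\ell N^{-p/2},\qquad
\mathbb E\sum_tI_t\big[\omega_1(y_t)+\omega_1(\bar y_{t-1})\big]\le C\chi N\ell .
$$

Repeat the preceding proof with $I_tq_t$ and $I_te_t$. Inequalities (8) and (9) can be multiplied by $I_t$, so only (10) changes. Splitting $R_t=\min\{R_t,2\}+(R_t-2)_+$ gives

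$$
\big|\mathbb E[\nabla_{t+1}(I_{t+1}\kappa_{t+1}H_{t+1}-I_tH_t)\tilde m_t]\big|
\le G\,\mathbb E\big[I_{t+1}\bar y_t(\delta_{t+1}+\mathbf 1_{R_t>2})+I_ty_t\phi_t\big],
$$

where now $\phi_t=\big|\mathbb E[I_{t+1}\min\{R_t,2\}\mid\mathcal F_t]-I_t\big|\le I_t$.

Comparing orders as $R$ tends to $0$, $1$ and $\infty$ shows that

$$
\mathbf 1_{R>2}+|\min\{R,2\}-1-\log R|\le C\psi(R^p).
$$

Since $\mathbb E[\psi(R_t^p)\mid\mathcal F_t]\le pr_t$, we get $\mathbb P(R_t>2)\le C\,\mathbb Er_t$ and $\mathbb E\phi_t\le C\,\mathbb Er_t+2\mathbb P(\nu=t)$. Thus (11) again bounds the total error by $CG\chi\sqrt N\ell$. The same summation gives

$$
\frac1T\sum_t\mathbb E[I_t\|\nabla_t\|^2]\le C\chi\ell T^{-1/2}\le C\ell T^{-p/2}.
$$

The steps after $\nu$ add at most $dG^2\,\mathbb P(\nu<T)$. ∎

### A.4 Bounded Variance

**Proof of Theorem 2(c).** In this proof, $\ell=\log(eT/\epsilon)$. Through (16), the only property of the learning rate that we use is $\eta\le T^{-1/2}$.

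*Stopping times.* By (4) and $(\mathrm C_1)$, $\mathbb Ez_t\le C\sqrt T$. The pathwise bound $|u_t|\le Cz_t$ and smoothness then give

$$
\mathbb E\max_t\|g_t\|\le\sqrt{2L\Delta}+C\eta T^{3/2}+\sigma\sqrt T\le CT.
$$

Since $\Gamma_T^{-1}\le C\sqrt T$, we have $\mathbb Ee^{\Lambda_T}\le CT^{3/2}/\epsilon$. The inequality $\Lambda_T\le4\ell+e^{\Lambda_T-4\ell}$ shows that every event $\mathcal A$ satisfies

$$
\mathbb E[\Lambda_T\mathbf 1_{\mathcal A}]\le4\ell\,\mathbb P(\mathcal A)+C/T. \tag{12}
$$

For $K\ge1$, let $\nu_K$ be the first time that $\|\bar z_t\|_\infty>K\sqrt N$, capped at $T$. For $t\le\nu_K$, we have $z_t\le2K\sqrt N$. For $x>K\sqrt N$, we have $\omega_p(x)\ge\sqrt NK^{p-1}x$. Lemma 6 and (5) therefore imply

$$
\mathbb P(\nu_K<T)\le C\ell K^{-p},\qquad
\mathbb E\sum_{t\le\nu_K}\|z_t\|^2\le C\ell TK^{2-p},\qquad
\mathbb E\big[\|\bar z_{\nu_K}\|\mathbf 1_{\nu_K<T}\big]\le C\ell\sqrt TK^{1-p}. \tag{13}
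$$

*Stopped descent.* Fix $n\le T$, and put $\nu=\min\{n,\nu_K\}$ and $I_t=\mathbf 1_{t\le\nu}$. Expand

$$
u_t=\sum_{k\le t}\hat c_{k,t}\,\rho_{k,t}H_kg_k,\qquad
\hat c_{k,t}=\frac{1-\beta_1}{1-\beta_1^t}\,c_{k,t}\le c_{k,t}.
$$

In the $k$-th summand of $\langle\nabla_t,u_t\rangle$, replace $\nabla_t$ by $\nabla_k$. By (3) and (4), $c_{k,t}\rho_{k,t}a_k\le C\gamma^{t-k}z_t$. Also $\|\nabla_t-\nabla_k\|\le C\eta\sum_{l=k}^{t-1}\|z_l\|$. The total replacement error is thus at most

$$
C\eta\sum_{l<t\le\nu}\gamma^{t-l}\|z_t\|\|z_l\|\le C\eta\sum_{t\le\nu}\|z_t\|^2 .
$$

Set $b_{k,t}=I_k-\mathbb E[I_t\rho_{k,t}\mid\mathcal F_k]$. Then $b_{k,k}=0$, and $(\mathrm C_1)$ gives $0\le b_{k,t}\le I_k$. Using $1-\rho\le-\log\rho$ and telescoping with (2),

$$
\sum_k\mathbb Eb_{k,k+j}\le j+\mathbb E\sum_{k\le\nu-j}(-\log\rho_{k,k+j})\le j(1+\mathbb E\Lambda_T)\le Cj\ell. \tag{14}
$$

Define an $\bar{\mathcal F}_{k-1}$-measurable proxy $P_k\le\sqrt T$ by

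$$
P_k^{-1}=\sqrt{\kappa_k^2\bar x_{k-1}^2+\theta_k\nabla_k^2}+\epsilon+\sqrt{\theta_k}.
$$

Since $|P_k^{-1}-H_k^{-1}|\le\sqrt{\theta_k}(|\xi_k|+1)$, (4) gives $|g_k||H_k-P_k|\le P_k\sqrt{2\delta_k}\,(|\xi_k|+1)$. With $b=b_{k,t}$, it follows that

$$
(1-b)\nabla_kH_kg_k\ge(1-b)P_k\nabla_k^2+P_k\nabla_k\xi_k-P_k|\nabla_k|(|\xi_k|+1)\big(b+\sqrt{2\delta_k}\big).
$$

Multiply by $I_k$ and apply Young's inequality with a parameter $c>0$:

$$
\mathbb E[I_t\rho_{k,t}\nabla_kH_kg_k]\ge\big(\mathbf 1_{t=k}-c(1+\sigma)^2\big)\mathbb E[I_kP_k\nabla_k^2]-\frac{\sqrt T}{c}\,\mathbb E[b_{k,t}+\delta_k].
$$

Sum with the weights $\hat c_{k,t}$. Since $\hat c_{k,k}\ge1-\beta_1$ and $\sum_t\hat c_{k,t}\le C$, a small constant $c$ leaves a positive multiple of $\sum_k\mathbb E[I_kP_k\nabla_k^2]$. By (3), (14) and Lemma 5, the last terms total at most $C\sqrt T\ell$. Smoothness and (13) now give

$$
\mathbb E[f(w_\nu)-\inf f]+\eta\,\mathbb E\sum_{t\le\nu}\langle\nabla_t,P_t\nabla_t\rangle
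\le F_K:=C\ell\,(1+\eta^2TK^{2-p}). \tag{15}
$$

*Removing the proxy.* Let $D_t=\max_iP_{t,i}^{-1}\le2+\|\nabla_t\|+\max_{\rm blocks}X_{t-1}$. Applying (15) with $n=k-1$, together with $\|\nabla f\|^2\le2L(f-\inf f)$, gives

$$
\mathbb E\big[\mathbf 1_{k\le\nu_K}(\|\nabla_k\|^2+\|g_k\|^2)\big]\le CF_K .
$$

The convex-combination bound on $X_{t-1}^2$ then gives $\mathbb E[\mathbf 1_{t\le\nu_K}D_t^2]\le CF_K$. Two applications of Cauchy–Schwarz show that, for every event $\mathcal A$,

$$
\frac1T\,\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{t\le\nu_K}\|\nabla_t\|\Big]
\le C\Big(\frac{F_K}{\eta T}\Big)^{1/2}\big(F_K\,\mathbb P(\mathcal A)\big)^{1/4}. \tag{16}
$$

Now use $\eta=T^{p/3-1}$. For $K\le2\sqrt T$, we have $\eta^2T=T^{2p/3-1}\le CK^{4p/3-2}$, so $F_K\le C\ell K^{p/3}$.

Let $K_*$ be the power of two in $[\sqrt T,2\sqrt T)$. Apply (16) to the steps $t\le\nu_1$, with $\mathcal A$ the sure event. For $K=2,4,\dots,K_*$, apply it to the steps $\nu_{K/2}<t\le\nu_K$, with $\mathcal A=\{\nu_{K/2}<T\}$. By (13), the powers of $K$ cancel, and each level contributes at most $C\ell T^{-p/6}$. The steps up to $\nu_{K_*}$ thus contribute at most $C\ell^2T^{-p/6}$.

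*The remaining steps.* Put $\nu=\nu_{K_*}$ and $\mathcal A=\{\nu<T\}$, so that $\mathbb P(\mathcal A)\le C\ell T^{-p/2}$. For $t>\nu$,

$$
\|\nabla_t\|\le\|\nabla_{\nu+1}\|+C\eta\sum_{l>\nu}\|z_l\|_1 .
$$

By (15), $\mathbb E[\mathbf 1_{\mathcal A}\|\nabla_{\nu+1}\|]\le C\sqrt{F_{K_*}\mathbb P(\mathcal A)}\le C\ell T^{-p/6}$. Since $\mathbb E[\bar z_l\mid\mathcal F_l]\le z_l$, the recurrence for $z_l$ gives

$$
(1-\gamma)\,\mathbb E\sum_{l>\nu}z_l\le\mathbb E[\mathbf 1_{\mathcal A}\bar z_\nu]+\mathbb E\sum_{l>\nu}a_l .
$$

The first term is at most $C\ell T^{1-p/2}$ by (13). By (4), Lemma 5 and (12), the second is at most

$$
\big(T\,\mathbb P(\mathcal A)\cdot2N\,\mathbb E[\Lambda_T\mathbf 1_{\mathcal A}]\big)^{1/2}\le C\ell^{3/2}T^{1-p/2}.
$$

Since $\eta T^{1-p/2}=T^{-p/6}$, the proof is complete. ∎

For the probability statement in Section 3.3, take $p=1$, $\eta=T^{-1/2}$ and $K=C'\ell$. For large $C'$, (13) gives $\mathbb P(\nu_K<T)\le0.005$. Now apply Markov's inequality to (16), with $\mathcal A$ the sure event.

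### A.5 Lower-Bound Instances

Every instance has $w_0=0$ and $f(w)=\varphi(w_2)$, where $\varphi$ is convex and $\varphi'$ is $1$-Lipschitz.

**Lemma 7 (One zero write).** *In the setting of Theorem 3, let $p\le2$, $S\ge T$, $\epsilon\le1/(ST)$ and $1\le M\le\eta S$. There is a (BV) instance on which, with probability at least $c(\sqrt T/S)^p$, at least $T/4$ steps have $\|\nabla_t\|=M$. If $M=1$, this instance also satisfies (BG).*

**Proof.** Let $C_1=C_1(\beta_1)$ be the constant in (17) below, and put

$$
C_2=\frac{2C_1+3}{\beta_1(1-\beta_1)},\quad J=C_1\eta T,\quad
\alpha=C_2\epsilon S,\quad A^2=\frac8\tau,\quad \pi=\frac1{4A^2N}.
$$

Since $\alpha\le C_2/T$, we have $TA^2\alpha^2\le1$ for large $T$. Let $\varphi$ be even, with $\varphi'(x)=\min\{M,(x-J)_+\}$ for $x\ge0$.

For $|w_2|>J$, the oracle is exact. For $|w_2|\le J$, it returns $\zeta_t\alpha(A,1)$. The $\zeta_t$ are independent, take each of the values $\pm1$ with probability $\pi/2$, and are zero otherwise. Call $t$ a *spike* if $\zeta_t\ne0$, and let $n_t$ count the spikes up to $t$. The oracle is unbiased and has the stated bounds.

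*Before the write.* First consider the process that always uses the spike oracle. By induction, coordinate 1 attains the block maximum, so $s_t$ follows the unquantized recurrence. Let $\nu$ be the first spike at which $\bar v_{t,2}=0$, and define

$$
\mathcal A=\{\nu\le T/2,\ n_{\nu-1}\le T/N\}.
$$

Between spikes, both second moments are multiplied by $\beta_2$ and remain representable. Hence $\bar v_{t,2}\ge\tau s_t$ for $t<\nu$, and so $x_{t,2}\ge X_t/A$ for $t\le\nu$. For $k\le t\le\nu$,

$$
|g_{k,2}|\le|\zeta_k|\sqrt N\,X_k/A\le|\zeta_k|\sqrt N\,(\Gamma_k/\Gamma_t)\,x_{t,2}.
$$

On $\mathcal A$, we have $n_\nu\le2T/N$, and (3) gives

$$
\eta\sum_{t\le\nu}|u_{t,2}|\le\eta\sqrt N\sum_{k\le t\le\nu}c_{k,t}|\zeta_k|\le C_1\eta T=J. \tag{17}
$$

Thus, on $\mathcal A$, this process agrees with the actual run through step $\nu+1$.

*Probability of the write.* Fix $t\in[T/4,T/2]$. We have $\mathbb En_{t-1}\le T/(4N)$ and $\mathbb Es_{t-1}\le\pi A^2\alpha^2(1-\beta_2)N=(1-\beta_2)\alpha^2/4$. Also, $\{\nu<t,\ n_{t-1}\le T/N\}\subseteq\mathcal A$. By Markov's inequality, the event

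$$
\{\nu\ge t,\ n_{t-1}\le T/N,\ s_{t-1}\le(1-\beta_2)\alpha^2\}
$$

has probability at least $1/2-\mathbb P(\mathcal A)$. On this event, a spike at $t$ gives

$$
0<\tilde v_{t,2}\le2(1-\beta_2)\alpha^2\le\tau s_t/4 .
$$

Since $\theta_t\le4/N$ and $\epsilon\le\alpha/\sqrt N$, it also gives $\epsilon H_{t,2}\ge\sqrt N/(4C_2S)$. If $\mathbb P(\mathcal A)<1/4$, summing $(\mathrm Z_p)$ over these $t$ yields

$$
\mathbb P(\mathcal A)\ge c\,\frac TN\Big(\frac{\sqrt N}S\Big)^p\ge c\Big(\frac{\sqrt T}S\Big)^p,
$$

where we used $p\le2$ and $N\le T$. The final bound is immediate if $\mathbb P(\mathcal A)\ge1/4$.

*The jump.* The second moments do not depend on the signs of the spikes. Conditionally on $\mathcal A$, with probability at least $1/4$, we therefore have $\zeta_\nu\bar m_{\nu-1,2}\ge0$ and $\zeta_{\nu+1}=0$. In that case $\tilde v_{\nu+1,2}=0$, and

$$
\eta|u_{\nu+1,2}|\ge\eta\beta_1(1-\beta_1)\alpha/\epsilon\ge2J+2\eta T+M .
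$$

Hence $|w_{\nu+1,2}|\ge J+M+2\eta T$.

*No return.* While $|w_2|\ge J+M$, the oracle returns $(0,\pm M)$. Since $s_{\nu+1}\le(1-\beta_2)NA^2\alpha^2\le(1-\beta_2)M^2$, coordinate 2 becomes and remains the block maximum. It is therefore stored exactly.

At the $j$-th such step, $x_{t,2}^2=M^2(1-\beta_2^j)/(1-\beta_2^t)\ge M^2j/T$. The bias-corrected momentum has magnitude at most $M$. The total movement is thus at most $\eta\sum_{j\le T}\sqrt{T/j}\le2\eta T$. By induction, $\|\nabla_t\|=M$ for all $\nu+2\le t\le T$. ∎

**Proof of Theorem 3.** We use two more instances. In both, the oracle returns $(0,\pm1)$ with mean $\nabla f$, so $x_{t,2}=1$ for every rounding rule. In coordinate 2,

$$
\sum_{l\le t}\tilde m_l=\sum_{k\le t}(1-\beta_1^{t-k+1})g_k,\qquad
\Big|\frac{\tilde m_l}{1-\beta_1^l}-\tilde m_l\Big|\le\beta_1^l .
$$

Consequently,

$$
\Big|w_{t,2}+\frac\eta{1+\epsilon}\sum_{k\le t}g_{k,2}\Big|\le C\eta. \tag{18}
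$$

*Small steps.* Suppose $\eta\le1$. Let $\mu=c_1\min\{1,(\eta T)^{-1/2}\}$ with $c_1\le1/2$, and take $\varphi'(x)=\min\{\mu,(x+1/\mu)_+\}$. The initial gap is at most $1$, and $\varphi'(x)=\mu$ for $|x|\le1/(2\mu)$.

Until it leaves this interval, the run agrees with one driven by independent signs of mean $\mu$. For the latter, (18) and Doob's inequality give

$$
\mathbb E\max_t|w_{t,2}|\le\eta(\mu T+C\sqrt T)\le\frac1{4\mu}
$$

when $c_1$ is small. Hence, with probability at least $1/2$,

$$
\|\nabla_t\|=c_1\min\{1,(\eta T)^{-1/2}\}\quad\text{for all }t\le T. \tag{19}
$$

*Large steps.* Suppose $\eta\ge T^{-1/2}$. Let $\mu=T^{-1/4}/128$ and $n=\lceil\sqrt T\rceil$, and let $\varphi'(x)$ be $x$ clipped to $[-\mu,\mu]$. Couple the gradients with independent fair signs, so that each pair disagrees with probability at most $\mu/2$.

Over any $n$ consecutive steps, the sum of the fair signs has magnitude at least $\sqrt n/2$ with probability at least $3/16$, by the Paley–Zygmund inequality. The total discrepancy has mean at most $n\mu\le\sqrt n/64$, so it exceeds $\sqrt n/4$ with probability at most $1/16$. For large $T$, (18) gives

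$$
\mathbb P\big(|w_{t+n,2}-w_{t,2}|\ge\eta\sqrt n/16\big)\ge1/8 .
$$

Since $\eta\sqrt n/16\ge2\mu$, one of these two iterates then has gradient norm $\mu$. A constant expected fraction of all steps therefore has gradient norm $\mu$.

*Combining the instances.* These two constructions give the bounds $cT^{-1/2}$ in (a) and $cT^{-1/4}$ in (b), for every rule and every $\eta$. It remains to treat $p\le3/2$. If $\eta T<1$, then (19) gives constant lower bounds, so assume $\eta T\ge1$.

For (a), Lemma 7 with $S=T$ and $M=1$ gives $cT^{-p/2}$.

For (b), Lemma 7 with $S=T$ and $M=\eta T$ gives $c\,\eta T^{1-p/2}$. This suffices if $\eta>1$. Otherwise (19) also applies, and

$$
\max\{\eta T^{1-p/2},(\eta T)^{-1/2}\}\ge\big(\eta T^{1-p/2}\big)^{1/3}(\eta T)^{-1/3}=T^{-p/6}.
$$

For the last assertion, take $S=T^{1/(1-p)}$ and $M=\eta S$. Then $M(\sqrt T/S)^p\ge\eta S^{1-p}=\eta T\ge1$. ∎

## Appendix B. Omitted Proofs in Section 4

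**Proof of Theorem 4.** By Appendix A.3, it suffices to prove (7) with $\chi=B/\tau$. By (4) and Lemma 5, we need only bound the sum involving $\bar y_t$.

Let $m_t^*$ and $a_t^*$ be the block maxima of $|\tilde m_t|$ and $a_t$. Stored first moments have magnitude at most $m_t^*$. Thus $m_t^*\le\sum_{k\le t}\beta_1^{t-k}\max_i|g_{k,i}|$, where $i$ ranges over the block. Each $|g_{k,i}|$ is at most $a_k^*(X_k+\epsilon)$ and at most $\sqrt NX_k$. Since $X_k\le(\Gamma_k/\Gamma_t)X_t$, we obtain

$$
m_t^*\le(X_t+\epsilon)\sum_{k\le t}c_{k,t}a_k^*,\qquad m_t^*\le C\sqrt NX_t. \tag{20}
$$

*Positive stored second moments.* If $\bar v_t>0$, then $\bar x_t\ge\sqrt\tau X_t$, so $\bar y_t\le\tau^{-1/2}\sum_{k\le t}c_{k,t}a_k^*$. By (3), (4) and Lemma 5,

$$
\mathbb E\sum_t\bar y_t^2\mathbf 1_{\bar v_t>0}\le\frac C\tau\,\mathbb E\sum_k(a_k^*)^2\le\frac{CB}\tau N\ell. \tag{21}
$$

*Zero stored second moments.* Let $Z_t=\bar y_t\mathbf 1_{\bar v_t=0}$. Conditional independence and $\mathbb E[|\bar m_t|\mid\mathcal F_t]=|\tilde m_t|$ give

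$$
\mathbb E[Z_t\mid\mathcal F_t]=y_t\,\mathbb E[R_t\mathbf 1_{\bar v_t=0}\mid\mathcal F_t].
$$

Suppose first that $\bar v_{t-1}=0$. Then $\sqrt{\theta_t}\,a_t=x_tH_t\le\delta_t$. By $(\mathrm C_1)$ and (4),

$$
\mathbb E[Z_t\mid\mathcal F_t]\le\frac{\beta_1}{\kappa_t}Z_{t-1}+\sqrt N\delta_t .
$$

Suppose instead that $\bar v_{t-1}>0$. Then $x_t\ge\kappa_t\sqrt\tau X_{t-1}>0$. By (20), $|\tilde m_t|\le m_{t-1}^*+|g_t|\le C\sqrt{N/\tau}\,x_t$, so

$$
y_t\le C\sqrt{N/\tau}\,\frac{X_t}{X_t+\epsilon}.
$$

A rule satisfying $(\mathrm C_1)$ selects the lower level no more often than Update-SR does. A zero write has $R_t=1/(\epsilon H_t)$. Hence (6) with $p=1$ gives

$$
\mathbb E[R_t\mathbf 1_{\bar v_t=0}\mid\mathcal F_t]\le\Big(1-\frac{x_t}{\sqrt\tau X_t}\Big)_+\le1-\frac{\kappa_tX_{t-1}}{X_t}.
$$

Multiplying the last two bounds,

$$
\mathbb E[Z_t\mid\mathcal F_t]\le C\sqrt{N/\tau}\;\frac{X_t-\kappa_tX_{t-1}}{X_t+\epsilon}\le C\sqrt{N/\tau}\,(\Lambda_t-\Lambda_{t-1}).
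$$

The two cases together yield

$$
\mathbb EZ_t\le\frac{\beta_1}{\kappa_t}\mathbb EZ_{t-1}+C\sqrt{N/\tau}\;\mathbb E[\delta_t+\Lambda_t-\Lambda_{t-1}].
$$

Unrolling with (3), and using Lemma 5 and $\Lambda_T\le\ell$, gives $\sum_t\mathbb EZ_t\le C\sqrt{N/\tau}\,\ell$. Finally, $\omega_1(\bar y_t)\le\bar y_t^2\mathbf 1_{\bar v_t>0}+\sqrt NZ_t$. Together with (21), this proves (7) with $\chi=B/\tau$. ∎
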